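# Agnostic Learning of Halfspaces under Arbitrary Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces can be learned in polynomial time to error $O(\mathrm{opt})+\epsilon$ when the features follow one Gaussian or log-concave distribution. These guarantees do not cover data drawn from several populations, and recovering the populations first is computationally hard. We show that recovery is unnecessary. For every mixture of $k$ Gaussians in $\mathbb R^d$, we learn halfspaces to error $O(\mathrm{opt})+\epsilon$ in time $\mathrm{poly}(d,k,1/\epsilon)$. The approximation factor is an absolute constant, and nothing is assumed about the means, covariances or weights. The result extends to a nonparametric family of components, to arbitrary subpopulations of the mixture, and to adversarially corrupted samples. The algorithm randomly reweights the data until a semidefinite program certifies that their fourth moments are small. Each reweighting either reveals information about the hidden component or changes the components' shapes, and both effects have logarithmic budgets.

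## 1 Introduction

Learning a halfspace from noisy labels is a basic problem of learning theory. In the *agnostic* model the labels are arbitrary, and the learner competes with the error $\mathrm{opt}$ of the best halfspace. Some assumption on the features is needed. Without one, the classical algorithm loses a factor of order $d$ [1], and constant factors are ruled out under an average-case hardness assumption [2]. Even for standard Gaussian features, lattice assumptions rule out error $\mathrm{opt}+\epsilon$ in polynomial time [3]. The natural goal is therefore error $O(\mathrm{opt})+\epsilon$ for as many feature distributions as possible.

This goal has been reached for a single well-behaved population. *Localization* achieves it for homogeneous halfspaces under isotropic log-concave distributions [4]. General halfspaces were later handled under the Gaussian [5] and, recently, under every full-dimensional log-concave distribution [6]. On the uniform hypercube, error $\mathrm{opt}^{\Omega(1)}+\epsilon$ [7] has been improved to $\tilde O(\mathrm{opt})+\epsilon$ [8]. Closest to our work, Diakonikolas, Kane and Ma [9] study *partial learning* on a subpopulation of mass $\alpha$ of one log-concave distribution. They obtain error $\log^8(1/\alpha)\,\tilde O(\mathrm{opt})+\epsilon$ in fully polynomial time.

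These results leave out the standard model of heterogeneous data, the Gaussian mixture. A mixture need not be a large subpopulation of any log-concave distribution: two unit Gaussians at distance $R$ on the line already force $\alpha=O(1/R)$. Nor can one first estimate the mixture and then treat its components separately. Estimating a mixture of $k$ Gaussians has statistical query complexity $d^{\Omega(k)}$ [10] and is hard under lattice assumptions [11]. To our knowledge, it was open whether a constant factor is achievable in time polynomial in both $d$ and $k$.

We answer this question affirmatively. Our algorithm learns a *soft selector*, a nonnegative weight function under which least squares is a reliable weak learner. It never estimates a component. Our contributions are the following.

- We achieve error $O(\mathrm{opt}+\eta)+\epsilon$ in time $\mathrm{poly}(d,k,1/\alpha,1/\epsilon)$ on every subpopulation of mass $\alpha$ of a mixture of $k$ Gaussians, when an $\eta$ fraction of the sample is corrupted. The components may also be affine images of solid cubes or of isotropic strongly log-concave distributions.
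- We show that every such distribution has an efficiently computable reweighting, with polynomially bounded weights, whose fourth moments are within a constant factor of its squared second moments.
- The algorithm can certify its answer. It does so on uncorrupted data from any such mixture, and the certificate is sound for every distribution.

## 2 Preliminaries

We recall the learning model, the notion of a certified answer, and a semidefinite relaxation.

### 2.1 Agnostic Learning with Corruption

Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with feature marginal $D_x$. Put $m=d+1$ and $z=(1,x)\in\mathbb R^m$. A halfspace is a map $x\mapsto\mathrm{sign}(w\cdot z)$, with $\mathrm{sign}(0)=1$. Let $\mathrm{err}(f)=\Pr_D[f(x)\ne y]$, and let $\mathrm{opt}$ be its infimum over halfspaces. In an *$\eta$-corrupted sample* [12], an adversary inspects $n$ independent examples and replaces at most $\eta n$ of them.

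We write $|\nu|$ for the total mass of a measure, $s_+=\max(s,0)$, and $\mathrm{clip}$ for projection onto $[-1,1]$. Real arithmetic, including square roots, has unit cost.

### 2.2 Testable Learning

A distributional assumption may be impossible to check. A *tester-learner* [13] may therefore decline to certify its output. With high probability, it must certify when the assumption holds, and any output that it certifies must meet the error guarantee. Constant-factor tester-learners for homogeneous halfspaces are known for marginals satisfying a Poincaré inequality and density conditions [14].

### 2.3 The Fourth-Moment Relaxation

We use the degree-four sum-of-squares relaxation [15]. Let $\mathcal X_r$ be the set of arrays $(X_{abce})_{a,b,c,e\le r}$ that are invariant under all permutations of the indices, are positive semidefinite as matrices indexed by $(ab),(ce)$, and satisfy $\sum_{a,b}X_{aabb}=1$. It contains $v^{\otimes4}$ for every unit vector $v$.

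This convex set is bounded. Within its affine hull, it contains a ball of radius $1/\mathrm{poly}(r)$ around the fourth moment of the uniform distribution on the sphere. The ellipsoid method therefore finds a feasible near-maximizer of a linear objective in polynomial time.

Cholesky factorization gives $X=\sum_{l\le r^2}M_l\otimes M_l$. Each $M_l$ lies in the range of $X$, so it is a symmetric matrix. For every symmetric $Y$, permutation invariance gives

$$\sum_l \mathrm{tr}(M_lYM_lY)=\sum_{a,b,c,e}X_{abce}Y_{bc}Y_{ea}=\sum_l\langle M_l,Y\rangle^2. \tag{1}$$

In particular, $\sum_l\|M_l\|_F^2=\sum_l(\mathrm{tr}\,M_l)^2=1$.

## 3 Learning Halfspaces under Mixtures

We need only two properties of the Gaussian.

**Definition 1 (Regular distribution).** Let $L\ge1$. A random vector $g\in\mathbb R^d$ with mean zero and identity covariance is *$L$-regular* if:

- **(R1)** For all symmetric $M$ and $t>0$,
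$$\Pr\big[|g^\top Mg-\mathrm{tr}\,M|>L(\|M\|_F\sqrt t+\|M\|_{\rm op}t)\big]\le2e^{-t}.$$
- **(R2)** Its orthogonal projection onto any $r$-dimensional subspace has density at most $L^r$.

Both properties hold for independent standardized coordinates with bounded subgaussian norms and bounded densities [16, 17]. This covers the standard Gaussian and the solid cube. Both also hold for isotropic $c$-strongly log-concave distributions, by the Hanson–Wright inequality of [18] and the slicing theorem [19]. In each case $L$ is independent of $d$.

**Definition 2 (Subpopulation of a mixture).** Fix $L$. We write $D_x\in\mathcal M(k,\alpha)$ if
$$D_x\le\alpha^{-1}\sum_{j=1}^k\pi_jP_j$$
as measures, where $\pi$ is a probability vector and each $P_j$ is the image of an $L$-regular distribution $\mu_j$ under an affine map, possibly singular.

For an absolute constant $L$, every mixture of $k$ Gaussians lies in $\mathcal M(k,1)$. Conditioning it on any event of probability at least $\alpha$ gives a member of $\mathcal M(k,\alpha)$.

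### 3.1 Main Guarantee

**Theorem 3.** *Fix $L$. There are a constant $C=C(L)$ and a randomized algorithm with the following property. Given $k,\alpha,\epsilon,\delta$ and an $\eta$-corrupted sample of size $n=\mathrm{poly}(d,k,1/\alpha,1/\epsilon,1/\delta)$, it runs in time $\mathrm{poly}(n)$ and returns a classifier $\hat f$, which it may certify. With probability at least $1-\delta$:*

1. *If $D_x\in\mathcal M(k,\alpha)$, then*
$$\mathrm{err}(\hat f)\le C(\mathrm{opt}+\eta)+\epsilon.$$
*If also $\eta=0$, then $\hat f$ is certified.*
2. *For arbitrary $D$, if $\hat f$ is certified, then the same error bound holds.*

Appendix D completes the proof. The algorithm is told neither $\mathrm{opt}$ nor $\eta$.

The output is not a halfspace, and this is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Any distribution on $k$ points is a mixture of $k$ degenerate Gaussians, and minimizing halfspace disagreements within any constant factor is NP-hard [20].

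### 3.2 Training a Selector and a Regressor

Let $A=A(L)\ge2$ be the constant of Lemma 10, and set

$$K=10^6A,\qquad \lambda=\frac{10^{-5}}A,\qquad \kappa=\frac1{2\sqrt{K+1}},\qquad \eta_0=\frac{\kappa^2}{80}.$$

For a sufficiently large constant $c=c(L)$, let $N=\lceil(2dk/(\alpha\epsilon\delta))^c\rceil$ and

$$n=N^{130},\qquad B=N^{17},\qquad \theta=\frac1{4B},\qquad h=\frac{\theta^2}{m^2},\qquad T=\Big\lceil\frac{\log N}h\Big\rceil.$$

Then $m$, $k+1$, $2/(\alpha\epsilon)$ and $1/\delta$ are at most $N^{1/c}$, and $T+1\le N^{37}$. By the choice of $c$, we may assume that $N$ exceeds any constant depending only on $L$.

The procedure $\mathrm{Select}(p)$ receives a probability vector $p$ on the sample. It maintains a selector $W:\mathbb R^m\to[0,\infty)$, initially $1$, and the measure $\nu(i)=p(i)W(z_i)$. Rounds $t=0,\dots,T$ proceed as follows.

1. **Cap.** Set $W$ to zero wherever $W>N$.
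2. **Prune.** Let $S=\int zz^\top d\nu$. While some $i$ with $\nu(i)>0$ violates $z_iz_i^\top\preceq BS$, set $\nu(i)=0$ and recompute $S$. Then multiply $W$ by the indicator of the final ellipsoid $\{z:zz^\top\preceq BS\}$.
3. **Check.** If $|\nu|<1/2$ or $t=T$, return FAIL.
4. **Test.** Let $r=\mathrm{rank}\,S$. Choose $U$ with $USU^\top=I_r$, and write $\tilde z=Uz$. Find $X\in\mathcal X_r$ maximizing $\langle X,\int\tilde z^{\otimes4}d\nu\rangle$ within additive error $1$. If its value is at most $K$, go to step 6.
5. **Tilt.** Write $X=\sum_{l\le m^2}M_l\otimes M_l$, padding with zeros, and define
$$q_l(z)=\frac{\tilde z^\top M_l\tilde z-\mathrm{tr}(M_l)/|\nu|}{\sqrt V},$$
where $V$ is chosen so that $\sum_l\int q_l^2d\nu=1$. Draw $l\in[m^2]$ and $\sigma\in\{\pm1\}$ independently and uniformly. Multiply $W$ by $1+\sigma\theta q_l$ and start the next round.
6. **Regress.** Compute the weighted least-squares vector $\hat w=\int y\tilde z\,d\nu$. If $\|\hat w\|<\kappa$, return NOISY. Otherwise return
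$$f(x)=\frac{W(z)}N\,\mathrm{clip}\Big(\kappa\,\frac{\hat w\cdot\tilde z}{\|\hat w\|}\Big).$$

The matrix $S$ only decreases during pruning. Every pruned point therefore lies outside the final ellipsoid, and $\nu=pW$ is preserved.

In step 5 we have $\int q_l\,d\nu=0$, so tilts preserve $|\nu|$ and $|\nu|\le1$ throughout. The normalizer $V$ equals the value of $X$ minus $1/|\nu|$. On the ellipsoid, $\|\tilde z\|^2\le B$ and hence $|q_l|\le(B+2)/\sqrt V$. Thus

$$V\ge K-2\ge 8/\lambda,\qquad |\theta q_l|\le\tfrac14\ \text{ wherever }W>0. \tag{2}$$

The tilts are a discrete form of stochastic localization [21, 22], applied to quadratic features chosen by the relaxation. Entropy bounds for localization appear in [23]. Pruning by leverage is the outlier removal of Dunagan and Vempala [24], whose analysis also tracks a determinant.

### 3.3 Combining the Selected Regressors

We use smooth, potential-based boosting [25, 26], which Klivans, Long and Servedio [27] combined with outlier removal. Define
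$$\phi(s)=\begin{cases}\frac12-s,& s\le0,\\ \frac12(1-s)_+^2,& s\ge0,\end{cases}\qquad \zeta=\frac{\kappa^2}{2N}.$$
Start from $H=0$ and repeat the following.

1. Put $b_i=-\phi'(y_iH(x_i))\in[0,1]$ and $\bar b=\frac1n\sum_ib_i$. If $\bar b\le\epsilon$, stop and certify.
2. Run $\mathrm{Select}(p)$ independently $N$ times, with $p(i)=b_i/(n\bar b)\le1/(\epsilon n)$.
3. If some run returns a function $f$, replace $H$ by $H+\epsilon\zeta f$. Otherwise stop, and certify if at least half of the runs returned NOISY.

The output is $\hat f=\mathrm{sign}(H)$.

## 4 Theoretical Analysis

We first bound how far reweighting can change the shape of one component. We then show that the selector rarely fails. Last, we show that its regressor is a weak learner.

### 4.1 Good Samples and the Shape Potential

**Definition 4 (Good sample).** A sample is *good* if its indices split into sets $I_0,I_1,\dots,I_k$ with the following properties. For $j\ge1$ and $i\in I_j$, we have $z_i=Q_ju_i$, where $Q_j$ is a matrix, $u_i=(1,g_i)$ and $\|u_i\|^2\le N$. Moreover, for every $j\ge1$ and every symmetric $P$,

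$$\frac\alpha n\sum_{i\in I_j}(u_i^\top Pu_i)_+\le\mathbb E_{g\sim\mu_j}(u^\top Pu)_++N^{-60}\|P\|_F,\qquad u=(1,g). \tag{3}$$

**Theorem 5.** *If $D_x\in\mathcal M(k,\alpha)$, then with probability at least $1-2/N$ the corrupted sample is good, with $I_0$ the set of replaced indices.*

The partition and the vectors $u_i$ appear only in the analysis. For a measure $\rho$ on vectors $u=(1,g)$ with $\Sigma_\rho=|\rho|^{-1}\int uu^\top d\rho\succ0$, define the *shape potential*

$$F(\rho)=\frac{|\rho|}2\big(\mathrm{tr}\,\Sigma_\rho-m-\log\det\Sigma_\rho\big)\ge0,\qquad F(0)=0.$$

**Lemma 6.** *Let the sample be good and let $j\ge1$. Let $\rho$ be a measure on $I_j$ with $\rho(i)\le\alpha N^2/n$ and $1/N\le|\rho|\le1$.*

*(a) We have $\int uu^\top d\rho\succeq N^{-16}I$.*

*(b) If $0\le\rho'\le\rho$, and either $\rho'=0$ or $|\rho'|\ge1/N$, then*
$$F(\rho)\le F(\rho')+42A\log N\cdot(|\rho|-|\rho'|)+N^{-38}.$$

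Both statements are proved in Appendix A. Part (b) says that each unit of mass carries only $O(\log N)$ shape potential.

### 4.2 Progress and Termination of the Selector

Consider a round that reaches step 5 on a good sample. Let $\nu_j$ be the restriction of $\nu$ to $I_j$. Put $\beta_j=|\nu_j|$ and $\Sigma_j=\Sigma_{\nu_j}$, and let $\mathbb E_j$ denote expectation under $\nu_j/\beta_j$. For $j\ge1$ with $\Sigma_j\succ0$, define

$$\Delta_{jl}=\Sigma_j^{-1/2}\,\mathbb E_j\big[(q_l-\mathbb E_jq_l)uu^\top\big]\,\Sigma_j^{-1/2},$$

$$s_j=\sum_l\|\Delta_{jl}\|_F^2,\qquad a_j=\sum_l(\mathbb E_jq_l)^2.$$

Here $s_j$ measures how fast the tilt changes the shape of component $j$, and $a_j$ measures how fast it changes the component's weight.

**Theorem 7.** *Let $J\subseteq[k]$ be any set of components with $\Sigma_j\succ0$. Let $e=\sum_l\sum_i\nu(i)q_l(z_i)^2$, where $i$ ranges outside $\bigcup_{j\in J}I_j$. Then*

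$$1\le\lambda\sum_{j\in J}\beta_js_j+\frac4\lambda\sum_{j\in J}\beta_ja_j+2e. \tag{4}$$

*For $j\in J$, the tilt increases $F(\nu_j)$ by at least $h\beta_js_j/8$ in expectation, and $\beta_j\log\beta_j$ by at least $h\beta_ja_j/2$ in expectation.*

Appendix B contains the proof, whose main ingredient is identity (1). Inequality (4) holds although the algorithm cannot see the components.

The two coefficients in (4) determine the running time. The shape term has a total budget of $O(\log N)$, but its coefficient is small. The weight term has a large coefficient, but its budget is the entropy of the hidden component, which is $O(\log(k+1))$. Taking $N$ to be a large power of $k$ makes both contributions small relative to $\log N$.

**Theorem 8.** *If the sample is good, $p(i)\le1/(\epsilon n)$ for all $i$, and $p(I_0)\le\eta_0$, then $\mathrm{Select}(p)$ returns FAIL with probability at most $1/20$.*

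This is proved in Appendix C. A run that does not fail ends with $0\le W\le N$, with $|\nu|\ge1/2$, and with

$$\int(w\cdot z)^4d\nu\le(K+1)\Big(\int(w\cdot z)^2d\nu\Big)^2\quad\text{for all }w\in\mathbb R^m. \tag{5}$$

Indeed, on the support of $\nu$ every linear function of $z$ is a linear function of $\tilde z$, and $v^{\otimes4}\in\mathcal X_r$ for unit $v$.

### 4.3 Weak Learning

**Theorem 9.** *For every sample and every probability vector $p$:*

*(a) Any function $f$ returned by $\mathrm{Select}(p)$ takes values in $[-1,1]$ and satisfies $\sum_ip(i)y_if(x_i)\ge\zeta$.*

*(b) If some halfspace has $p$-weighted error at most $\eta_0$, then NOISY is returned with probability at most $1/20$.*

The proof is in Appendix D. The advantage $\zeta$ is only inverse polynomial, which affects the running time. The tolerated noise rate $\eta_0$ is constant, which gives the constant approximation factor. Theorem 9 needs no distributional assumption, and this is why the certificate is sound.

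## 5 Conclusion

Halfspaces are agnostically learnable within a constant factor under every Gaussian mixture, in time polynomial in the dimension, the number of components and the inverse accuracy. The hardness of estimating a mixture therefore does not carry over to robust linear classification under it. The main tool is a random reweighting that controls fourth moments at a logarithmic cost in information.

## A Proofs of Theorem 5 and Lemma 6

### A.1 Properties of Regular Distributions

For $\Sigma\succ0$ with top-left entry $1$, and $u=(1,g)$, put

$$\Lambda_\Sigma(u)=\tfrac12\big(\|u\|^2-u^\top\Sigma^{-1}u-\log\det\Sigma\big).$$

This is the log-likelihood ratio of the Gaussian with moment matrix $\Sigma$ to the standard Gaussian. Apply $\mathrm{tr}\,Y-\log\det Y\ge m$ to $Y=\Sigma^{-1/2}\Sigma_\rho\Sigma^{-1/2}$. This gives

$$\int\Lambda_\Sigma\,d\rho\le F(\rho),\quad\text{with equality at }\Sigma=\Sigma_\rho. \tag{6}$$

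**Lemma 10.** *There is $A=A(L)\ge2$ such that, for every $L$-regular $g$ and $u=(1,g)$:*

*(i) $\Pr[\|u\|^2>A(m+t)]\le2e^{-t}$ for $t>0$, and $\mathbb E\|u\|^4\le A^2m^2$.*

*(ii) $\Pr[|v\cdot u|\le\omega]\le A\sqrt\omega$ for every unit $v\in\mathbb R^m$ and $\omega>0$.*

*(iii) $\mathbb E(\Lambda_\Sigma(u)-R)_+\le Ae^{-R/A}$ for every $\Sigma$ as above and $R\ge A$.*

*Proof.* Part (i) follows from (R1) with $M=I$ and integration of the tail.

For (ii), we may assume $\omega\le1/4$. Write $v=(v_0,v')$. If $\|v'\|\ge\sqrt\omega$, then (R2) bounds the probability by $2L\sqrt\omega$. Otherwise $|v_0|>3/4$, so the event forces $|v'\cdot g|\ge1/2$. By Chebyshev's inequality this has probability at most $4\omega\le2\sqrt\omega$.

For (iii), fix $t\ge1$. Let $\rho$ be the law of $u$ conditioned on an event of probability at least $e^{-t}$. We claim that $F(\rho)\le At$.

Given a symmetric $M\ne0$, define $Z\ge0$ by
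$$|g^\top Mg-\mathrm{tr}\,M|=L(\|M\|_F\sqrt Z+\|M\|_{\rm op}Z).$$
By (R1), $\mathbb E_\rho Z\le t+\int_t^\infty2e^{t-s}ds\le3t$. Let $\bar g$ and $\Gamma$ be the mean and covariance of $g$ under $\rho$. Jensen's inequality gives

$$\langle M,\Gamma+\bar g\bar g^\top-I\rangle\le3L\big(\|M\|_F\sqrt t+\|M\|_{\rm op}t\big).$$

Taking $M$ to be the projection onto $\bar g$ shows that $\|\bar g\|^2\le7Lt$.

Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $\Gamma$, and let $\chi=\sum_a\min\{(\gamma_a-1)^2,|\gamma_a-1|\}$. Take $M=\mathrm{clip}(\Gamma-I)$, with clipping applied to the eigenvalues. Then $\langle M,\Gamma-I\rangle=\chi$, $\|M\|_F^2\le\chi$ and $\|M\|_{\rm op}\le1$. Hence
$$\chi\le7Lt+3L(\sqrt{\chi t}+t),\qquad\text{so}\qquad\chi\le29L^2t.$$

The number $r$ of eigenvalues below $1/2$ is at most $4\chi$. Under $\rho$, the projection of $g$ onto their eigenvectors has density at most $e^tL^r$. Its differential entropy is therefore at least $-t-r\log L$. Gaussians maximize entropy for a given covariance, so

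$$\sum_{\gamma_a<1/2}\log(1/\gamma_a)\le2t+r\log(2\pi eL^2).$$

For $\gamma\ge1/2$ we have $\gamma-1-\log\gamma\le\min\{(\gamma-1)^2,|\gamma-1|\}$. It follows that, for a suitable $A(L)$,

$$2F(\rho)=\|\bar g\|^2+\sum_a(\gamma_a-1-\log\gamma_a)\le7Lt+\chi+2t+4\chi\log(2\pi eL^2)\le2At.$$

This proves the claim. By (6), the event $\{\Lambda_\Sigma>At\}$ must then have probability below $e^{-t}$. Integrating this tail gives (iii). ∎

### A.2 Proof of Theorem 5

Let $\varphi\le1/\alpha$ be the density of $D_x$ with respect to $\sum_j\pi_jP_j$, and write the affine map of component $j$ as $z=Q_j(1,g)$. Generate an example by drawing $(j,g)$ from the measure $\varphi(x)\pi_j\mu_j(dg)$, where $(1,x)=Q_j(1,g)$, and then drawing $y$ given $x$. This produces $D$. Let $(j_i,g_i)$ be the latent variables of the clean sample.

By Lemma 10(i), the probability that some $\|u_i\|^2$ exceeds $N$ is at most $2n\alpha^{-1}e^{-N/(2A)}\le1/N$.

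Fix $j$. For $\|P\|_F\le1$, the variable $\alpha\mathbf 1[j_i=j](u_i^\top Pu_i)_+$ has mean at most $\mathbb E_{\mu_j}(u^\top Pu)_+$. Let $Y_j\ge0$ be the supremum, over these $P$, of its empirical mean minus its mean. Symmetrization and contraction, with independent random signs $\sigma_i$, give

$$\mathbb EY_j\le2\alpha\,\mathbb E\Big\|\frac1n\sum_i\sigma_i\mathbf 1[j_i=j]u_iu_i^\top\Big\|_F\le\frac{2Am}{\sqrt n}.$$

By Markov's inequality, all $Y_j$ are at most $N^{-60}$, except with probability $2AmkN^{-5}\le1/N$. Homogeneity in $P$ gives (3) for the clean sample. Moving the replaced indices to $I_0$ only deletes nonnegative terms from its left side. ∎

### A.3 Proof of Lemma 6

By (3) and the bound on $\rho(i)$,

$$\int(u^\top Pu)_+d\rho\le N^2\,\mathbb E_{\mu_j}(u^\top Pu)_++N^{-58}\|P\|_F. \tag{7}$$

(a) Fix a unit vector $v$ and put $\omega=N^{-7}$. The function $\omega^2-(v\cdot u)^2$ equals $u^\top Pu$ for some $P$ with $\|P\|_F\le2$. By (7) and Lemma 10(ii),

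$$\int(v\cdot u)^2d\rho\ge|\rho|\omega^2-AN^2\omega^{5/2}-2N^{-58}\ge N^{-15}-AN^{-15.5}-2N^{-58}\ge N^{-16}.$$

(b) Put $\Sigma=\Sigma_\rho$ and $R=42A\log N$. Since $N^{-16}I\preceq\Sigma\preceq NI$, the function $\Lambda_\Sigma-R$ equals $u^\top Pu$ with
$$\|P\|_F\le\tfrac12\sqrt mN^{16}+8m\log N+R\le N^{17}.$$
By (7) and Lemma 10(iii), $\int(\Lambda_\Sigma-R)_+d\rho\le AN^{-40}+N^{-41}\le N^{-38}$. If $\rho'\ne0$, part (a) shows that $F(\rho')$ is defined. Now (6) gives

$$F(\rho)=\int\Lambda_\Sigma\,d\rho'+\int\Lambda_\Sigma\,d(\rho-\rho')\le F(\rho')+R(|\rho|-|\rho'|)+N^{-38}.\qquad∎$$

## B Proof of Theorem 7

**Inequality (4).** Fix $j\in J$. On $I_j$ we have $q_l=u^\top P_lu-c_l$, where

$$P_l=\frac{(UQ_j)^\top M_l(UQ_j)}{\sqrt V},\qquad c_l=\frac{\mathrm{tr}\,M_l}{|\nu|\sqrt V},\qquad\sum_lc_l^2\le\frac4V.$$

Apply (1) with $Y=UQ_j\Sigma_j(UQ_j)^\top$:

$$\sum_l\|\Sigma_j^{1/2}P_l\Sigma_j^{1/2}\|_F^2=\sum_l\langle P_l,\Sigma_j\rangle^2=\sum_l(\mathbb E_jq_l+c_l)^2\le2a_j+\frac8V.$$

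The definition of $\Delta_{jl}$ gives $\mathrm{Var}_j(q_l)=\langle\Delta_{jl},\Sigma_j^{1/2}P_l\Sigma_j^{1/2}\rangle$. By Cauchy–Schwarz,

$$\sum_l\mathrm{Var}_j(q_l)\le\sqrt{s_j(2a_j+8/V)}\le\frac\lambda2s_j+\frac{a_j}\lambda+\frac4{\lambda V}.$$

The normalization in step 5 reads
$$1=\sum_{j\in J}\beta_j\Big(a_j+\sum_l\mathrm{Var}_j(q_l)\Big)+e.$$
Substitute the variance bound, and use $\sum_j\beta_j\le1$, $4/(\lambda V)\le1/2$ and $1+1/\lambda\le2/\lambda$. Rearranging gives (4).

**Growth of $F$.** Fix $l$, and put $\xi=\theta\,\mathbb E_jq_l$ and $\Delta=\theta\Delta_{jl}$. By (2), $|\xi|\le1/4$ and $\|\Delta\|_{\rm op}\le1/2$. The two possible tilts of $\nu_j$ have masses $\beta_j(1\pm\xi)$ and moment matrices

$$\Sigma_j^{1/2}\Big(I\pm\frac{\Delta}{1\pm\xi}\Big)\Sigma_j^{1/2}.$$

The terms of $F$ that are linear in the measure are unchanged on average over the sign, and so is the term proportional to $\log\det\Sigma_j$. Using $\log(1+s)\le s-s^2/4$ on $(-1,1]$, the average increase is

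$$-\frac{\beta_j}4\sum_\pm(1\pm\xi)\log\det\Big(I\pm\frac\Delta{1\pm\xi}\Big)\ge\frac{\beta_j}{16}\sum_\pm\frac{\|\Delta\|_F^2}{1\pm\xi}\ge\frac{\beta_j}8\|\Delta\|_F^2.$$

Averaging over $l$ gives $h\beta_js_j/8$.

**Growth of $\beta_j\log\beta_j$.** For $|\xi|\le1/4$,

$$\frac{\xi^2}2\le\frac12\sum_\pm(1\pm\xi)\log(1\pm\xi)\le\xi^2. \tag{8}$$

So $\beta_j\log\beta_j$ increases by at least $\beta_j\xi^2/2$ on average over the sign. Averaging over $l$ gives $h\beta_ja_j/2$. ∎

## C Proof of Theorem 8

Let $\tau\le T$ be the number of tilts performed. At all times $W\le2N$, so $\nu(i)\le2N/(\epsilon n)\le\alpha N^2/n$, as Lemma 6 requires.

A tilt preserves each $\nu(i)$ in conditional expectation. This gives a *conservation rule*: if a set of indices has mass $\beta$ at a stopping time, then the mass later removed from it plus its final mass has conditional expectation $\beta$.

A component $j\ge1$ is *retired* the first time its mass is below $2/N$ after a Cap step, and it stays retired. Until then it is *live*. The set $I_0$ is retired from the start.

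Pruning never touches a live component. Indeed, as long as a live $\nu_j$ is intact, Lemma 6(a) gives, for $i\in I_j$,

$$z_iz_i^\top\preceq NQ_jQ_j^\top\preceq N^{17}Q_j\Big(\int uu^\top d\nu_j\Big)Q_j^\top\preceq BS.$$

We apply Theorem 7 in each round $t<\tau$, with $J$ the set of live components, and bound its three terms in turn. Their dependence on $t$ is suppressed.

**Shapes.** Let $\Psi$ be the sum of $F(\nu_j)$ over live components. It is nonnegative before the first tilt. After a tilt, every live component has mass in $[1/N,1]$. By Lemma 6(b), the next capping and retirement lower $\Psi$ by at most $42A\log N$ times the mass that leaves the live components, plus $kN^{-38}$. Here retirement counts as the departure of all remaining mass, with $\rho'=0$.

The same lemma bounds the final $\Psi$ by $42A\log N$ times the final live mass, plus $kN^{-38}$. By conservation, the departed mass and the final live mass have total expectation at most $1$. Since $(T+1)kN^{-38}\le1$, Theorem 7 gives

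$$\frac h8\,\mathbb E\sum_{t<\tau}\sum_{j\in J}\beta_js_j\le42A\log N+1. \tag{9}$$

**Weights.** The quantity $\sum_{j\ge1}\beta_j\log\beta_j$ starts at no less than $-\log(k+1)$ and is never positive. Removing mass $b$ lowers it by at most $b$, because $(\beta\log\beta)'\le1$ on $(0,1]$. The total mass removed is at most $1$. By Jensen's inequality, tilts do not lower the retired terms in expectation. Therefore

$$\frac h2\,\mathbb E\sum_{t<\tau}\sum_{j\in J}\beta_ja_j\le1+\log(k+1). \tag{10}$$

**Retired points.** For $p(i)>0$, let $\hat W_i$ equal $W(z_i)$ until $i$ is removed, and freeze it at its last value afterwards. It is a martingale in $[0,2N]$ starting at $1$. By (8), the conditional expected increase of $p(i)\hat W_i\log\hat W_i$ in a tilt lies between

$$\frac h2\,\nu(i)\sum_lq_l(z_i)^2\qquad\text{and}\qquad h\,\nu(i)\sum_lq_l(z_i)^2. \tag{11}$$

When component $j$ retires, consider the sum of $p(i)\hat W_i\log\hat W_i$ over its remaining points. This sum is at least $-p(I_j)$, since $s\log s\ge-1$. Its final value has conditional expectation at most $\log(2N)$ times the mass at retirement. That mass is at most $2/N$ for $j\ge1$, and at most $\eta_0$ for $j=0$. Summing over components gives

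$$\frac h2\,\mathbb E\sum_{t<\tau}e\le\Big(\eta_0+\frac{2k}N\Big)\log(2N)+1. \tag{12}$$

**Number of tilts.** Sum (4) over $t<\tau$ and use (9), (10) and (12):

$$h\,\mathbb E\tau\le8\lambda(42A\log N+1)+\frac8\lambda\big(1+\log(k+1)\big)+4\Big(\eta_0+\frac{2k}N\Big)\log(2N)+4.$$

We have $336\lambda A+4\eta_0<0.004$ and $\log(k+1)\le c^{-1}\log N$. For sufficiently large $c(L)$, it follows that

$$h\,\mathbb E\tau+1\le0.01\log N. \tag{13}$$

Markov's inequality gives $\Pr[\tau=T]\le0.01$.

**Mass removed.** By the upper bound in (11), at the end of the run
$$\mathbb E\sum_ip(i)\hat W_i\log\hat W_i\le h\,\mathbb E\tau.$$
A capped point has $\hat W_i>N$ and carries away mass $p(i)\hat W_i$. All other points together contribute at least $-1$ to the sum. By (13), the expected mass removed by capping is at most $0.01$.

Pruning removes only retired points. By conservation, it removes expected mass at most $\eta_0+2k/N\le0.01$. The probability that more than half of the mass is removed is therefore at most $0.04$. Together with the bound on $\Pr[\tau=T]$, this proves the theorem. ∎

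## D Proofs of the Learning Guarantees

### D.1 Proof of Theorem 9

(a) In step 6 we have $0\le W\le N$ everywhere, so $|f|\le1$. Let $\ell=\hat w\cdot\tilde z/\|\hat w\|$. Then $\int y\ell\,d\nu\ge\kappa$ and $\int\ell^2d\nu=1$. Since $|s-\mathrm{clip}(s)|\le s^2/4$,

$$\sum_ip(i)y_if(x_i)=\frac1N\int y\,\mathrm{clip}(\kappa\ell)\,d\nu\ge\frac{\kappa^2-\kappa^2/4}N\ge\zeta.$$

(b) Let $\mathrm{sign}(w\cdot z)$ err on a set $\mathcal E$ of indices with $p(\mathcal E)\le\eta_0$. By slightly increasing its constant term, we may assume that $w\cdot z_i\ne0$ for all $i$, without changing $\mathcal E$.

Suppose that step 6 is reached. After a positive rescaling, $w\cdot z=v\cdot\tilde z$ on the support of $\nu$, for a unit vector $v$. Hölder's inequality and (5) give

$$1=\int(v\cdot\tilde z)^2d\nu\le\Big(\int|v\cdot\tilde z|\,d\nu\Big)^{2/3}(K+1)^{1/3}.$$

Thus $\int|v\cdot\tilde z|\,d\nu\ge2\kappa$. By Cauchy–Schwarz,

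$$\|\hat w\|\ge\int y\,(v\cdot\tilde z)\,d\nu\ge2\kappa-2\sqrt{\nu(\mathcal E)}.$$

The answer NOISY therefore requires $\nu(\mathcal E)>\kappa^2/4$. Tilts preserve $\nu(\mathcal E)$ in expectation and removals only lower it, so its final value has mean at most $\eta_0$. Markov's inequality bounds the probability by $4\eta_0/\kappa^2=1/20$. ∎

### D.2 Proof of Theorem 3

**Running time.** The potential $\frac1n\sum_i\phi(y_iH(x_i))$ starts at $1/2$ and is nonnegative. Since $\phi'$ is $1$-Lipschitz, Theorem 9(a) shows that each update lowers it by at least
$$\epsilon\zeta\cdot\bar b\zeta-\tfrac12(\epsilon\zeta)^2\ge\tfrac12(\epsilon\zeta)^2.$$
There are thus at most $(\epsilon\zeta)^{-2}\le N^3$ updates. Each run of Select has at most $T+1$ rounds, and each semidefinite objective has Frobenius norm at most $Bm$. The total time is $\mathrm{poly}(N)$.

**Generalization.** Each returned function is specified by at most $N^{40}$ real parameters and is evaluated with at most $N^{40}$ arithmetic operations and comparisons. Goldberg and Jerrum [28] show that a class with $a$ real parameters, evaluated by a fixed program with $b$ such operations, has VC dimension $O(ab)$. All possible outputs, together with all halfspaces, therefore lie in a fixed class of VC dimension $O(N^{86})$.

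Since $n=N^{130}$, with probability at least $1-1/N$ every member of this class has clean empirical error within $\epsilon$ of its true error. Corruption changes empirical errors by at most $\eta$. Also, $b_i=1$ on every example that $\hat f$ misclassifies. Hence

$$\mathrm{err}(\hat f)\le\bar b+\eta+\epsilon,$$

and some halfspace errs on a set $\mathcal E$ of at most $(\mathrm{opt}+\eta+\epsilon)n$ examples of the corrupted sample.

**Stopping.** Apply Hoeffding's inequality to the $N$ runs of each boosting iteration, conditionally on the past. By Theorems 8 and 9(b) and a union bound, the following hold in every iteration, except with probability $2(N^3+1)e^{-N/3}\le1/N$.

- If at least half of the runs return NOISY, then $p(\mathcal E)>\eta_0$.
- If the sample is good and at least half of the runs return FAIL, then $p(I_0)>\eta_0$.

Recall that $p(i)\le1/(n\bar b)$. At a certified stop, either $\bar b\le\epsilon$, or the first statement gives $\bar b\le(\mathrm{opt}+\eta+\epsilon)/\eta_0$. This uses no assumption on $D$.

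At an uncertified stop, more than half of the runs returned FAIL. If $D_x\in\mathcal M(k,\alpha)$, then by Theorem 5 the sample is good except with probability $2/N$. The second statement then gives $\bar b\le\eta/\eta_0$. When $\eta=0$, the set $I_0$ is empty, so this stop does not occur.

In every case covered by the theorem,

$$\mathrm{err}(\hat f)\le\frac2{\eta_0}(\mathrm{opt}+\eta+\epsilon),$$

and the total failure probability is at most $4/N\le\delta$. Running the algorithm with $\epsilon\eta_0/2$ in place of $\epsilon$ proves the theorem with $C=2/\eta_0$. ∎

## E Limitations

The constant $C$ and the degree of the polynomial are very large and have not been optimized. The result establishes polynomial-time learnability, and we report no experiments. Definition 1 excludes discrete components such as the Boolean cube, as well as log-concave components with exponential tails. Theorem 3 therefore does not subsume the results of [6, 8, 9] for a single population, and mixtures of those distributions remain open.
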